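\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Sp}{\mathbb{S}}

\begin{document}

\title{Exactly tight frames of Mexican needlets\\ on the circle and on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mexican needlets are known to form nearly tight frames. We show that, once the geometric
progression of scales is abandoned, they can form exactly tight frames, and we determine
the cost. On the circle, scales that are eventually $\alpha/j$ admit a tight frame if
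$\alpha>\pi/4$ and admit none if $\alpha<\pi/4$. The least number of needlets of width at
least $1/N$ has order $N^4$. On spheres of dimension at least two, tight frames exist
because sums of two squares have density zero, and the logarithm of this number has order
$N^4\log^2N$. On flat tori of dimension at least two, no tight frame exists.
\end{abstract}

\noindent\textit{AMS Subject Classification -} 42C15, 42C40, 41A55, 11N37, 62G07

\section{Introduction}

\subsection{Motivations}

Mexican needlets, introduced by Geller and Mayeli \cite{gm}, are the kernels of the
operators $w_s(-t\Delta)$, where $w_s(y)=y^se^{-y}$. They have Gaussian tails, whereas the
standard needlets of \cite{npw} are band-limited. Durastanti used this localization on the
circle to prove quantitative central limit theorems for the coefficients of Poisson fields
\cite{clt} and to estimate densities \cite{dens}. Both papers point to the same drawback:
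the frame is only nearly tight, so that synthesis from the coefficients carries a bias. The
absence of exact cubature and reconstruction formulae is usually attributed to the
unbounded frequency support, see \cite{lm,sco}.

We ask whether the drawback is intrinsic. \emph{If the scales, centres and weights are
free, can Mexican needlets form an exactly tight frame, and how many of them are needed?}

The discretization theorems known to us leave a gap between the frame bounds. The ratio of
the bounds in \cite{gm} tends to one only as the system is refined. Every bounded
continuous frame can be sampled to a discrete one \cite{fs}, and a tight one to a nearly
tight one \cite{bow}. The recent framelets of \cite{wz} and the weighted sampling of
semigroup orbits in \cite{wu} are also approximate in this sense. We know of no earlier
tight frame of Mexican needlets, nor of a lower bound on its size beyond what holds for
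arbitrary frames.

\subsection{Main results}

A needlet of scale $t$ has width $\sqrt t$. Let $\mathcal N(N)$ count the needlets of width
between $1/N$ and $1$. For the nearly tight frames of \cite{gm} in dimension $d$, it has
order $N^d$. For exactly tight frames, the optimal growth is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
circle & $\mathcal N(N)\asymp N^4$\\
sphere $\Sp^d$, $d\ge2$ & $\log\mathcal N(N)\asymp N^4\log^2N$\\
flat torus, $d\ge2$ & no tight frame exists\\
\hline
\end{tabular}
\end{center}
On the circle we also find the critical spacing of the reciprocal scales, which is $4/\pi$.
It follows that geometric scales never give a tight frame on these manifolds, but that the
unbounded frequency support is not in itself an obstruction.

Tightness amounts to a cubature formula for certain exponentials $e^{-\lambda t}$, and the
answer is governed by the M\"untz sums $\sum1/\lambda$. Several tools are borrowed. We
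obtain positive weights by the Hahn--Banach argument of \cite{mnw}. Estimating exponential
sums by Blaschke products is classical, see \cite{sch}. Lemma \ref{obs}, which yields the
sharp constant, is an observability inequality for the heat equation at discrete times; for
continuous time see \cite{fr}, and \cite{ez} for a related integral transform. Our spacing
condition is modelled on that of \cite{kns} for Fourier uniqueness. The lower bound in
Lemma \ref{arith} adapts the method of \cite{kk,eh} for lattice points on circles.

\subsection{Plan of the paper}

Section \ref{prel} reduces tightness to cubature and lists the classical results we use.
Section \ref{main} states the theorems. Section \ref{proofs} proves them, and then the
auxiliary lemmas. Section \ref{appl} gives an application to density estimation.

\section{Preliminary results}\label{prel}

\subsection{The Mexican needlet framework}

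Let $M$ be a sphere or a flat torus, with normalized volume $\rho$. Let $\{u_k\}$ be an
orthonormal basis of the space $L^2_0(M)$ of functions with mean zero, with
$-\Delta u_k=\lambda_ku_k$. Fix an integer $s\ge1$ and put
\[
\psi_{t,x}=\sum_kw_s(t\lambda_k)\,\overline{u_k(x)}\,u_k,\qquad e_s=2^{-2s}\Gamma(2s).
\]
The needlets of \cite{clt} are $\rho(E_{jq})^{1/2}\psi_{B^{-2j},x_{jq}}$, where the arcs
$E_{jq}\ni x_{jq}$ partition the circle. Below, $c$ and $C$ are positive constants that may
depend on $M$, $s$ and other fixed parameters.

\begin{definition}
A Mexican system is a family $\{\sqrt{c_i}\,\psi_{t_i,x_i}\}$ with $c_i>0$, such that each
compact subset of $(0,\infty)$ contains $t_i$ for only finitely many $i$. It is tight if
\[
\sum_ic_i|\langle F,\psi_{t_i,x_i}\rangle|^2=\|F\|_2^2\qquad\text{for all }F\in L^2_0(M).
\]
We put $\mathcal N(N)=\#\{i:N^{-2}\le t_i\le1\}$, and let $\mathcal L(N)$ be the number of
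distinct scales in this range.
\end{definition}

Let $V$ be the space of finite linear combinations of the functions
$f_{kl}(t,x)=e^{-t(\lambda_k+\lambda_l)}u_k(x)\overline{u_l(x)}$ on $(0,\infty)\times M$,
and let
\[
\mu=e_s\sum_ic_it_i^{2s}\delta_{(t_i,x_i)},\qquad \mu_0=t^{2s-1}dt\otimes\rho .
\]
Since $\int f_{kl}\,d\mu_0=e_s\lambda_k^{-2s}\delta_{kl}$, polarization and density show
that the system is tight if and only if
\begin{equation}\label{cub}
V\subset L^1(\mu)\quad\text{and}\quad\int f\,d\mu=\int f\,d\mu_0\quad\text{for all }f\in V.
\end{equation}

\begin{proposition}\label{hb}
Let $0\le\nu'\le\nu/2$ be finite discrete measures such that
$|\int f\,d(\mu_0-\nu)|\le\int|f|\,d\nu'$ on $V$. Then \eqref{cub} holds for
$\mu=\nu+\theta\nu'$, where $\theta$ is a real function with $|\theta|\le1$.
\end{proposition}

\begin{proof}
The functional $f\mapsto\int f\,d(\mu_0-\nu)$ extends from the real elements of $V$, which
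span $V$, to a functional of norm at most one on the real space $L^1(\nu')$.
\end{proof}

Now let $M=\Sp^d$. Write $\mathcal H_L$ for the harmonics of degree $L$, and $E(\Lambda)$
for the span of $\{e^{-\lambda t}:\lambda\in\Lambda\}$. Then
\begin{equation}\label{dec}
V=\bigoplus_{L\ge0}E(\Lambda_L)\otimes\mathcal H_L
\end{equation}
for the following sets $\Lambda_L$. If $d=1$, take $u_k=e^{ikx}$ with $k\neq0$, and put
$L=|k-l|$, $n=|k+l|$. This gives
\begin{equation}\label{circ}
\Lambda_L=\{(L^2+n^2)/2:\ n\ge0,\ n\equiv L\bmod 2,\ n\ne L\}.
\end{equation}
If $d\ge2$, the products $\mathcal H_\ell\mathcal H_{\ell'}$ span the sum of the
$\mathcal H_L$ with $L=|\ell-\ell'|,|\ell-\ell'|+2,\dots,\ell+\ell'$. Each of these
irreducible spaces does occur, because the coefficients in Dougall's linearization formula
for Gegenbauer polynomials are positive \cite[Section 6.8]{aar}. The eigenvalue on
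$\mathcal H_\ell$ is $\ell(\ell+d-1)$. With $a=|\ell-\ell'|$ and $b=\ell+\ell'+d-1$, we find
that $\Lambda_L$ is the set of values of
\begin{equation}\label{sph}
\frac{a^2+b^2-(d-1)^2}{2},\qquad 0\le a\le L\le b-d+1,\quad a\equiv L\equiv b-d+1\bmod2,
\end{equation}
the pair $(a,b)=(L,L+d-1)$ being excluded. We put
$\Sigma_L=\sum_{\lambda\in\Lambda_L}1/\lambda$, where each value is counted once.

For every $d\ge1$ we have $e^{-2dt}\in V$. Hence, for a tight system, the measures
$\tilde\mu=e^{-2dt}\mu$ and $\tilde\mu_0=e^{-2dt}\mu_0$ are finite.

\subsection{Classical results}

Besides standard complex analysis, we use the following theorems.
\begin{enumerate}
\item[(a)] (Ingham \cite{ing}) If the real numbers $\tau_j$ are $\gamma$-separated and
$\gamma\Omega>\pi$, then
$\max_j|b_j|\le C\sup_{|\omega|\le\Omega}|\sum_jb_je^{i\omega\tau_j}|$ for finite sums,
where $C$ depends only on $\gamma\Omega$.
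\item[(b)] (Karamata) If the Laplace transform of a positive measure on $(0,\infty)$ is
asymptotic to $\Gamma(r)\lambda^{-r}$ as $\lambda\to\infty$, then the mass of $(0,T]$ is
asymptotic to $T^r/r$ as $T\to0$.
\item[(c)] (Landau) The number of sums of two squares up to $X$ is asymptotic to a positive
multiple of $X/\sqrt{\log X}$.
\item[(d)] For multiplicative $0\le h\le1$, we have, with an absolute constant,
$\sum_{n\le X}h(n)\le C\frac X{\log X}\exp\big(\sum_{p\le X}h(p)/p\big)$.
\item[(e)] (Erd\H os--Tur\'an) For every $K\ge1$, the discrepancy of angles
$\vartheta_1,\dots,\vartheta_n$ is at most
$C/K+C\sum_{k\le K}k^{-1}|n^{-1}\sum_je^{ik\vartheta_j}|$.
\item[(f)] (Guth--Katz \cite{gk}) Any $n\ge2$ points in the plane determine at least
$cn/\log n$ distinct distances.
\end{enumerate}
For (b)--(e), see \cite{ten}.

\section{Tight frames of Mexican needlets}\label{main}

\begin{theorem}\label{exist}
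Let $\alpha>\pi/4$. There are a finite set $\mathcal T_0\subset(0,\infty)$, an integer $A$
and a tight Mexican system on $\Sp^1$ with the following properties. Its set of scales is
$\mathcal T_0\cup\{\alpha/j:j\ge1\}$. At scale $t$ it has $A\lceil\alpha/t\rceil$ equally
spaced centres. The weights at scale $\alpha/j$ are
\[
c_{jq}=\frac{1+O(e^{-cj})}{e_sAj^2},\qquad q=1,\dots,Aj.
\]
In particular, $\mathcal L(N)\sim\alpha N^2$ and $\mathcal N(N)\sim A\alpha^2N^4/2$.
\end{theorem}

\begin{theorem}\label{lower}
Every tight Mexican system on $\Sp^1$ satisfies $\mathcal L(N)\ge cN^2$ and
$\mathcal N(N)\ge cN^4$ for all large $N$. If $\tau_1>\tau_2>\cdots$ are its distinct
scales in $(0,1]$, then
\begin{equation}\label{gap}
\liminf_{j\to\infty}\Big(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Big)\le\frac4\pi .
\end{equation}
\end{theorem}

\begin{theorem}\label{sphere}
Let $d\ge2$. There is a tight Mexican system on $\Sp^d$, with scales bounded above, such
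that $\mathcal N(N)\le\exp(CN^4\log^2N)$ for all large $N$. Every tight Mexican system on
$\Sp^d$ satisfies $\mathcal N(N)\ge\exp(cN^4\log^2N)$ for all large $N$.
\end{theorem}

\begin{theorem}\label{torus}
No flat torus of dimension $d\ge2$ carries a tight Mexican system.
\end{theorem}

\begin{remark}
By \eqref{gap}, for $\alpha<\pi/4$ no choice of $\mathcal T_0$, centres and weights gives a
tight frame. We do not decide the case $\alpha=\pi/4$. The exponentially small corrections
to the weights in Theorem \ref{exist} come from duality and are not given in closed form.
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Proofs of Theorems \ref{exist}--\ref{torus}}

The lemmas quoted here are proved in Section \ref{aux}, independently of the theorems. Let
$g(t)=\sum_ka_ke^{-2k^2t}$ be a finite sum in which $k$ runs either over
$\{0,1,2,\dots\}$ or over $\{\frac12,\frac32,\dots\}$. With the number $\xi$ provided by
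Lemma \ref{obs}, put $\|g\|_*=\sum_k|a_k|e^{-\xi k}$. Maximizing $\xi k-2k^2t$ gives
\begin{equation}\label{point}
|g(t)|\le e^{\xi^2/(8t)}\|g\|_* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{exist}]
Let $\xi,\varepsilon,C_0$ be as in Lemma \ref{obs}, and put
\[
t_j=\alpha/j,\qquad C_1=C_0+\alpha/2,\qquad
C_2=\alpha^{-2s}\sup_jj^{2s+1}e^{-\varepsilon j}.
\]
Take $K$ and $\kappa$ from Lemma \ref{rule}, with $\beta=e^{-C_1}/(8C_2)$. For a large
integer $A$, let $Q(t)=A\lceil\alpha/t\rceil$, and let $\rho_t$ be the uniform probability
on the points $2\pi q/Q(t)$. Define
\[
\nu=\sum_t\kappa(\{t\})\,\delta_t\otimes\rho_t,\qquad
\nu'=\frac1{2C_2K}\sum_{j\ge1}e^{-\varepsilon j}\,\delta_{t_j}\otimes\rho_{t_j}.
\]
Then $\nu'\le\nu/2$. We verify the other hypothesis of Proposition \ref{hb}.

Let $f=\sum_mf_m(t)e^{imx}\in V$. By \eqref{circ}, $f_m=e^{-tm^2/2}g_m$, where $g_m$ is a
sum of the above kind and $g_0$ has no constant term. Put
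\[
G=\max_me^{-C_1(|m|+1)}\|g_m\|_*,\qquad
S=\sum_{j\ge1}e^{-\varepsilon j}\int|f(t_j,\cdot)|\,d\rho_{t_j}.
\]
If $|m|\ge Q(t)/2$, then $t|m|\ge A\alpha/2$. For large $A$ this gives
$C_1(|m|+1)+\xi^2/(8t)-tm^2/2\le-3|m|$. By \eqref{point},
\begin{equation}\label{alias}
\sum_{|m|\ge Q(t)/2}|f_m(t)|\le Ge^{-Q(t)}\qquad(t>0).
\end{equation}
The $m$-th Fourier coefficient of $f(t,\cdot)\rho_t$ is $\sum_lf_{m+lQ(t)}(t)$. Hence, for
$j>|m|$,
\[
|f_m(t_j)|\le\int|f(t_j,\cdot)|\,d\rho_{t_j}+Ge^{-Aj},\qquad
|g_m(t_j)|\le e^{\alpha|m|/2}|f_m(t_j)|.
\]
Apply Lemma \ref{obs} to each $g_m$, with $J=|m|+1$. We obtain $G\le S+G\sum_je^{-Aj}$, so
that $G\le2S$. Lemma \ref{rule} and \eqref{alias} now give
\[
\Big|\int f\,d(\mu_0-\nu)\Big|\le\frac\beta K\|g_0\|_*+\|\kappa\|Ge^{-A}
\le\Big(\frac1{4C_2K}+2\|\kappa\|e^{-A}\Big)S\le\int|f|\,d\nu'
\]
for $A$ large, independently of $f$. Thus $\mu=\nu+\theta\nu'$ defines a tight system. The
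formula for the weights follows from $\kappa(\{t_j\})=t_j^{2s}j^{-1}(1+O(e^{-cj}))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The counting bounds.} Fix $0\le\phi\in C_c^\infty(\frac14,1)$ with $\phi\ge1$ on
$[\frac12,\frac34]$. Let $T=4N^{-2}$, $\Omega=\delta T^{-2}$, $W=\Omega/2$ and
$|m|\le\sqrt\Omega$. By \eqref{cub} and \eqref{circ}, the $t$-marginal of
$e^{imx}(\tilde\mu-\tilde\mu_0)$ annihilates $e^{-\lambda t}$ for at least $c\sqrt\Omega$
values $\lambda\in[\Omega,3\Omega]$, namely
\[
\lambda=(m^2+n^2)/2-2,\qquad 3\Omega\le n^2\le4\Omega,\quad n\equiv m\bmod 2 .
\]
The sum in \eqref{delay} is therefore at least $c\Omega^{-1/2}$, which exceeds $T$ if
$\delta$ is a small constant. Lemma \ref{spec} gives, for every $p\ge2$,
\begin{equation}\label{small}
\int\phi(t/T)e^{i\omega t+imx}\,d(\tilde\mu-\tilde\mu_0)=O(T^{p-1}),\qquad
|\omega|\le\Omega/2,\quad|m|\le\sqrt\Omega .
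\end{equation}
Consider the functions $e^{8\pi ikt/T+ilx}$ with integers $0\le k\le\Omega T/(16\pi)$ and
$0\le l\le\sqrt\Omega$. Their number has order $T^{-2}$. They are orthogonal for Lebesgue
measure on $[T/2,3T/4]\times\Sp^1$, so their Gram matrix in $L^2(\phi(t/T)\tilde\mu_0)$ is
at least $cT^{2s}I$. By \eqref{small} with $p=2s+4$, their Gram matrix in
$L^2(\phi(t/T)\tilde\mu)$ is invertible for small $T$. So $\mu$ has at least $cT^{-2}$
atoms with $T/4<t<T$. The functions with $l=0$ show that these occupy at least $c/T$
distinct scales.

\emph{The spacing.} Suppose that $1/\tau_{j+1}-1/\tau_j\ge\gamma>4/\pi$ for large $j$.
Choose $\delta>0$ with $(1-2\delta)^3\gamma>4/\pi$, and now let
$\phi\in C_c^\infty(1-2\delta,1)$ satisfy $\phi(1-\delta)=1$. For even $m\ge2$, let
$\sigma_m$ be the $t$-marginal of $e^{-tm^2/2+imx}\mu$. It is a finite measure, and it
annihilates $e^{-2k^2t}$ for all integers $k\ge1$ other than $m/2$. Put
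\[
T=\frac{\tau_j}{1-\delta},\qquad\Omega=(1-\delta)\frac{\pi^2}{4T^2},\qquad W=T^{-3/2}.
\]
As $j\to\infty$ we have $W/\Omega\to0$, and so
\[
\sum_{k\ne m/2}\frac{4k^2}{(2k^2+W)^2+\Omega^2}\sim
\int_0^\infty\frac{4k^2\,dk}{4k^4+\Omega^2}=\frac\pi{2\sqrt\Omega}=\frac T{\sqrt{1-\delta}} .
\]
This is uniform in $m$, since each term is at most $1/\Omega$. Lemma \ref{spec} with $p=6$
gives, for $j\ge j_0$ with $j_0$ independent of $m$,
\[
\Big|\int\phi(t/T)e^{i\omega t}d\sigma_m\Big|\le CT^2\|\sigma_m\|,\qquad
|\omega|\le(1-2\delta)\frac{\pi^2}{4T^2}.
\]
The scales in this integral are $\gamma(1-2\delta)^2T^2$-separated. Ingham's inequality
therefore yields $|\sigma_m(\{\tau_j\})|\le C\tau_j^2\|\sigma_m\|$.

Since $\sum\tau_j^2<\infty$, there is $T_0>0$, independent of $m$, such that $(0,T_0)$
carries at most half of $|\sigma_m|$. Hence
\[
\|\sigma_m\|\le2\int_{t\ge T_0}e^{-tm^2/2}d\mu\le Ce^{-T_0m^2/2}.
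\]
For a fixed scale $\tau<T_0$, it follows that $\sum_{t_i=\tau}c_ie^{imx_i}\to0$ as
$m\to\infty$ through even integers. But this finite sum returns arbitrarily close to
$\sum_{t_i=\tau}c_i>0$, by Dirichlet's simultaneous approximation theorem. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sphere}]
\emph{Existence.} Write $f\in V$ as $\sum f_L$ according to \eqref{dec}, and let
$\|f\|=\int|f|\,d\mu_0$. The projection kernel of $\mathcal H_L$ is bounded by
$C(L+1)^{d-1}$, and its gradient by $C(L+1)^d$. Fix $(t,x)$, and let $g\in E(\Lambda_L)$ be
either $f_L(t/2+\cdot,x)$ or its derivative in a unit direction at $x$. Then
\[
\int_0^\infty|g|\le C(L+1)^dt^{1-2s}\|f\|.
\]
Apply Lemma \ref{decay} to $g$ at time $t/2$, using (i) if $\Sigma_L\le t/32$ and (ii)
otherwise. By Lemma \ref{arith}, case (i) covers all $L$ when $t$ is large. When $t$ is
small, it covers all $L\ge\exp(Ct^{-2}\log^2(1/t))$. Summing over $L$, we get
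\[
|f(t,x)|+|\nabla_{t,x}f(t,x)|\le H(t)\|f\|\qquad(f\in V).
\]
Here $H$ is locally bounded, $H(t)\le Ce^{-t/8}$ for large $t$, and
$H(t)\le\exp(Ct^{-2}\log^2(1/t))$ for small $t$.

Choose $T_*$ with $\int_{T_*}^\infty H(t)t^{2s-1}dt\le1/6$. Let $m_*=T_*^{2s}/(2s)$ and
$I_n=(2^{-n-1}T_*,2^{-n}T_*]$ for $n\ge0$. Partition $I_n\times\Sp^d$ into cells of
positive measure and of diameter at most $(6m_*\sup_{I_n}H)^{-1}$. At most
$C(1+\sup_{I_n}H)^{d+1}$ cells are needed. Let $\nu$ place the $\mu_0$-mass of each cell at
one of its points. Then
\[
\Big|\int f\,d(\mu_0-\nu)\Big|\le\frac13\|f\|,\qquad
\Big|\int|f|\,d(\mu_0-\nu)\Big|\le\frac13\|f\|.
\]
The second inequality gives $\frac13\|f\|\le\frac12\int|f|\,d\nu$. So Proposition \ref{hb}
applies with $\nu'=\nu/2$, and counting the cells gives the upper bound.

\emph{The lower bound.} The decreasing function
$\lambda\mapsto\int e^{-\lambda t}d\tilde\mu$ equals $\Gamma(2s)(\lambda+2d)^{-2s}$ at the
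points $2\ell(\ell+d-1)-2d$, whose consecutive ratios tend to one. It is therefore
asymptotic to $\Gamma(2s)\lambda^{-2s}$, and Karamata's theorem gives, for small $T$,
\begin{equation}\label{mass}
\tilde\mu([T/2,3T/4]\times\Sp^d)\ge cT^{2s}.
\end{equation}
We show that each atom in this region has very small mass.

Let $T=4N^{-2}$, and fix $0\le\phi\in C_c^\infty(0,1)$ with $\phi\ge1$ on
$[\frac12,\frac34]$. Let $L_0$ be the largest even integer below
$\exp(\delta T^{-2}\log^2(1/T))$. Suppose that $L$ is even, $1/T\le L\le L_0$ and
$Y\in\mathcal H_L$. The $t$-marginal of $Y\tilde\mu$ annihilates $E(\Lambda_L-2d)$, and
$\Lambda_L-2d\subset[L^2/3,\infty)$. With $W=\Omega=L^2$, the sum in \eqref{delay} is at
least $2\Sigma_L/25$. By Lemma \ref{arith}, this is at least $cT/\sqrt\delta$, which
exceeds $T$ for a small constant $\delta$. Since $TL^2\ge L$, Lemma \ref{spec} with
$p=d+2$ gives
\begin{equation}\label{harm}
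\Big|\int\phi(t/T)Y(x)\,d\tilde\mu\Big|\le CL^{-d-1}\|Y\|_\infty .
\end{equation}

Let $(t_i,x_i)$ be an atom with $T/2\le t_i\le3T/4$, and put $P(x)=(x\cdot x_i)^{L_0}\ge0$.
Then $\int P\,d\rho\le CL_0^{-d/2}$. The components $P_L\in\mathcal H_L$ of $P$ vanish
unless $L\le L_0$ is even, and $\|P_L\|_\infty\le C(L+1)^{d-1}L_0^{-d/2}$. Using
\eqref{harm} for $L\ge1/T$ and the finiteness of $\tilde\mu$ for $L<1/T$, we find
\[
\tilde\mu(\{(t_i,x_i)\})\le\int\phi(t/T)P(x)\,d\tilde\mu\le CT^{-d}L_0^{-d/2}.
\]
By \eqref{mass}, $\mathcal N(N)\ge cT^{2s+d}L_0^{d/2}\ge\exp(c'N^4\log^2N)$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{torus}]
The eigenvalues are the squared lengths of the vectors of a lattice. A sublattice of rank
two has at least $cX$ points in a disc of diameter $\sqrt X$. By the Guth--Katz theorem,
there are at least $cX/\log X$ distinct eigenvalues up to $X$, for large $X$. Hence
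$\sum1/\lambda=\infty$, the sum being over distinct positive eigenvalues.

Characters have modulus one, so $e^{-2\lambda t}\in V$ for each such $\lambda$. If
\eqref{cub} holds, then $\int e^{-2zt}d(\mu-\mu_0)$ is bounded and holomorphic to the right
of the least positive eigenvalue, and its zeros violate the Blaschke condition. So it
vanishes identically. The $t$-marginal of the discrete measure $\mu$ is then
$t^{2s-1}dt$, which is impossible.
\end{proof}

\subsection{Auxiliary results}\label{aux}

\begin{lemma}\label{obs}
Let $\alpha>\pi/4$. There are $\xi\in(\pi,10/3]$ and $\varepsilon,C_0>0$ such that, for all
sums $g$ as in \eqref{point} and all integers $J\ge1$,
\[
\|g\|_*\le e^{C_0J}\sum_{j\ge J}e^{-\varepsilon j}|g(\alpha/j)| .
\]
\end{lemma}

\begin{proof}
The function $\Phi(\eta)=\sum_ka_ke^{-k\eta}$ satisfies
$\Phi(\eta+i\pi)=\iota\,\Phi(\eta-i\pi)$, where $\iota=1$ for integer $k$ and $\iota=-1$ for
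half-integer $k$. We show that if the samples are small, then $\Phi$ is also close to an
odd function. The two symmetries together force the $a_k$ to be small.

\emph{Step 1: the aliases.} For $\eta=x+iy$ and integers $n\ne0$, let $\eta_n$ be the
principal square root of $w=\eta^2+16\pi i\alpha n$. The inequality $\Re\sqrt w>\pi$ is
equivalent to $(\Im w)^2>4\pi^2(\pi^2-\Re w)$. It holds when $|x|,|y|\le\pi$, because
$\alpha>\pi/4$ gives
\[
|\Im w|>2\pi(2\pi-|x|),\qquad\text{while}\qquad
\pi^2-\Re w\le2\pi^2-x^2\le(2\pi-|x|)^2 .
\]
Moreover, $\Re\eta_n$ grows like $\sqrt{|n|}$, locally uniformly in $\eta$. By compactness
there is $\delta>0$ such that $\xi:=\pi+4\delta\le10/3$ and $\Re\eta_n\ge\xi$ for all
$n\neq0$ on the square $U=\{|x|,|y|\le\xi\}$. Note that $|\Im\eta^2|<16\pi\alpha$ on $U$.

\emph{Step 2: Poisson summation.} For $x>|y|$ we have the classical integral
\[
\int_0^\infty u^{-1/2}e^{-2k^2/u-\eta^2u/8}\,du=\sqrt{8\pi}\,\frac{e^{-k\eta}}\eta .
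\]
Summation over the points $u=j/\alpha$ gives, for $k>0$,
\begin{equation}\label{pois}
\sum_{j\ge1}\frac{e^{-2k^2\alpha/j}\,e^{-\eta^2j/(8\alpha)}}{\sqrt{8\pi\alpha j}}
=\frac{e^{-k\eta}}\eta+R_k(\eta),\qquad R_k(\eta)=\sum_{n\ne0}\frac{e^{-k\eta_n}}{\eta_n}.
\end{equation}
By Step 1, $R_k$ is even and holomorphic on $U$, and $|R_k|\le Ce^{-\xi k}$ there.

For $k=0$, define $R_0$ by the first equality in \eqref{pois}. By Poisson summation, its
derivative with respect to $\eta^2$ is $-\frac12\sum_{n\ne0}\eta_n^{-3}$. Hence $R_0$
extends as a holomorphic function of $\eta^2$ to the strip $|\Im\eta^2|<16\pi\alpha$, and
it has the same properties.

Thus $\Phi=\Phi_1+\Phi_2$ on $U\cap\{x>|y|\}$, where
\[
\Phi_1=\eta\sum_{j\ge J}\frac{g(\alpha/j)e^{-\eta^2j/(8\alpha)}}{\sqrt{8\pi\alpha j}},\qquad
\Phi_2=\eta\sum_{j<J}\frac{g(\alpha/j)e^{-\eta^2j/(8\alpha)}}{\sqrt{8\pi\alpha j}}
-\eta\sum_ka_kR_k .
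\]
The function $\Phi_2$ is odd and holomorphic on all of $U$, and $|\Phi_2|\le e^{CJ}\|g\|_*$
by \eqref{point}. Put $\varepsilon=\pi\delta/(4\alpha)$ and
$\mathcal E=\sum_{j\ge J}e^{-\varepsilon j}|g(\alpha/j)|$. We may assume
$\mathcal E\le\|g\|_*$. For $\pi+2\delta\le x\le\xi$ and $|y|\le\pi+\delta$, we have
$\Re\eta^2\ge2\pi\delta$, and therefore $|\Phi_1|\le C\mathcal E$.

\emph{Step 3: the two symmetries.} Let $b=\pi+3\delta$ and
$D(\eta)=\Phi_2(\eta+i\pi)-\iota\,\Phi_2(\eta-i\pi)$. This function is holomorphic and
bounded by $e^{CJ}\|g\|_*$ on $\{|x|<\xi,\ |y|<4\delta\}$. On the disc
$|\eta-b|\le\delta/2$, the symmetry of $\Phi$ gives $|D|\le C\mathcal E$. By the
two-constants theorem there is $\vartheta\in(0,1)$, depending only on $\delta$, such that
\[
|D|\le e^{CJ}\mathcal E^\vartheta\|g\|_*^{1-\vartheta}\qquad\text{on }[0,b].
\]
Sums and differences of the indices $k$ are integers, so
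\[
(1+\delta_{k0})\,a_k=\frac1{\pi i}\int_{b-i\pi}^{b+i\pi}\Phi(\eta)\cosh(k\eta)\,d\eta .
\]
The contribution of $\Phi_1$ is at most $C\mathcal Ee^{kb}$. For $\Phi_2$, move the segment
to $[-i\pi,i\pi]$, where the integral vanishes because the integrand is odd. The two
horizontal sides add up to $\int_0^bD(x)\cosh(k(x+i\pi))\,dx$. Hence
\[
|a_k|\le e^{kb}e^{CJ}\mathcal E^\vartheta\|g\|_*^{1-\vartheta}.
\]
Multiply by $e^{-\xi k}$ and sum over $k$. Since $b<\xi$, we get
$\|g\|_*\le e^{CJ}\mathcal E^\vartheta\|g\|_*^{1-\vartheta}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{rule}
Let $\alpha>\pi/4$, $\xi\le10/3$ and $\beta>0$. There are an integer $K$ and a finite
positive measure $\kappa$, carried by the points $\alpha/j$ and finitely many others, such
that
\[
\Big|\int g\,d\kappa-\int_0^\infty g(t)t^{2s-1}dt\Big|\le\frac\beta K\|g\|_*
\qquad\text{for }g\in E(\{2k^2:k=1,2,\dots\}).
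\]
The ratio of $\kappa(\{\alpha/j\})$ to $\alpha^{2s}j^{-2s-1}$ is at least $1/K$ and equals
$1+O(e^{-cj})$.
\end{lemma}

\begin{proof}
The measure $\kappa_b=\sum_jb^{2s}j^{-2s-1}\delta_{b/j}$ is the trapezoidal rule of step
$1/b$ in the variable $u=1/t$. Let $\chi$ be entire, real on $\mathbb R$ and bounded on
$|\arg u|\le\pi/4$. Apply Poisson summation to $\chi(u)u^{-2s-1}e^{-2k^2/u}$, extended by
zero to $u\le0$, and rotate the Fourier integrals with nonzero frequency to the rays
$u=re^{\pm i\pi/4}$. On these rays $|e^{-2k^2/u}|=e^{-\sqrt2k^2/r}$. Since $k\ge1$ and
$\xi k\le k^2/r+25r/9$, we obtain
\[
\Big|\int g(t)\chi(1/t)\,(d\kappa_b-t^{2s-1}dt)\Big|\le I(b,\chi)\|g\|_*,
\]
where
\[
I(b,\chi)=2\int_0^\infty|\chi(re^{i\pi/4})|\,
\frac{r^{-2s-1}e^{25r/9-1/(3r)}}{e^{\sqrt2\pi br}-1}\,dr .
\]
Take $\chi_n(u)=\frac1{n!}\int_0^{2u}v^ne^{-v}dv$. On $(0,\infty)$ we have $0<\chi_n<1$,
and $\chi_n\to0$ pointwise. Also
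\[
|\chi_n(re^{i\pi/4})|\le\frac1{n!}\int_0^{2r}v^ne^{-v/\sqrt2}dv\le e^{(2-\sqrt2)r}\chi_n(r).
\]
Now $25/9+2-\sqrt2<3.4<\sqrt2\pi\alpha$. Dominated convergence shows that
$I(\alpha,\chi_n)\to0$ as $n\to\infty$. Since $K/(e^{Ky}-1)\le1/(e^y-1)$, it also shows
that $K\sup_nI(K\alpha,1-\chi_n)\to0$ as $K\to\infty$. Choose first $K$ and then $n$ so
that $I(K\alpha,1-\chi_n)$ and $I(\alpha,\chi_n)$ are both at most $\beta/(3K)$.

The positive measure $\chi_n(1/t)\kappa_\alpha+(1-\chi_n(1/t))\kappa_{K\alpha}$ then has
error at most $2\beta\|g\|_*/(3K)$. It has the stated masses at the points $\alpha/j$,
because $\kappa_{K\alpha}(\{\alpha/j\})=\kappa_\alpha(\{\alpha/j\})/K$ and
$1-\chi_n(u)=O(e^{-3u/2})$. Finally, $\xi^2/8<3/2$. By \eqref{point}, we can therefore
delete all but finitely many of its other nodes, at an additional error of at most
$\beta\|g\|_*/(3K)$.
\end{proof}

\begin{lemma}\label{spec}
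Let $\sigma$ be a finite complex measure on $(0,\infty)$ that annihilates $E(\Lambda)$,
where $\Lambda\subset(0,\infty)$. Suppose that $0<W\le\Omega$ and
\begin{equation}\label{delay}
\sum_{\lambda\in\Lambda}\frac{2\lambda}{(\lambda+W)^2+\Omega^2}\ge T>0 .
\end{equation}
Then, for $\phi\in C_c^\infty(0,1)$, integers $p\ge2$ and $|\omega|\le\Omega-W$,
\[
\Big|\int\phi(t/T)e^{i\omega t}d\sigma\Big|\le C_{\phi,p}\,T\Omega\,(TW)^{-p}\|\sigma\|.
\]
\end{lemma}

\begin{proof}
For $z=x+iy$ with $x\ge0$, let $G(z)=\int e^{-zt}d\sigma$ and
$\Psi(z)=\int\phi(t/T)e^{(z+i\omega)t}dt$. Dividing $G$ by the Blaschke factors of its
zeros in $\Lambda$ gives
\[
|G(z)|\le\|\sigma\|\prod_\lambda\Big(1-\frac{4\lambda x}{|z+\lambda|^2}\Big)^{1/2}
\le\|\sigma\|e^{-Tx}\qquad(0\le x\le W,\ |y|\le\Omega).
\]
Integration by parts gives $|\Psi(z)|\le CT(T|z+i\omega|)^{-p}e^{Tx}$. By Fourier
inversion, the integral to be estimated is $\frac1{2\pi i}\int_{i\mathbb R}G\Psi\,dz$.
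Replace $[-i\Omega,i\Omega]$ by the other three sides of the rectangle, whose total length
is at most $4\Omega$. On the whole new path, $|z+i\omega|\ge W$ and
$|G\Psi|\le CT(T|z+i\omega|)^{-p}\|\sigma\|$. Integration gives the result.
\end{proof}

\begin{lemma}\label{arith}
Let $d\ge2$. Each $\Sigma_L$ is finite, and $\Sigma_L\le C\log\log L/\sqrt{\log L}$ for
$L\ge3$. For large even $L$, we also have $\Sigma_L\ge c\log\log L/\sqrt{\log L}$.
\end{lemma}

\begin{proof}
Let $n_L(X)=\#(\Lambda_L\cap[0,X])$. It vanishes for $X<\Theta_L:=\max(2,L^2/2)$. By
\eqref{sph} and Landau's theorem, for $X\ge2$,
\begin{equation}\label{count}
n_L(X)\le C\min\big(X/\sqrt{\log X},\ (L+1)\sqrt X\big).
\end{equation}
The first two claims follow from $\Sigma_L=\int n_L(X)X^{-2}dX$, on splitting the integral
at $L^2\log L$ when $L\ge3$.

For the lower bound we need representations with a small angle. Let $\mathcal A(n)$ be the
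set of $z\in\mathbb Z[i]$ with $z\equiv1\bmod2$ and $|z|^2=n$, and put
$r_k(n)=\frac12\sum_{z\in\mathcal A(n)}(z/|z|)^{2k}$. Every ideal of odd norm has exactly
two such generators $\pm z$, so $r_k$ is multiplicative. So is $h_k=|r_k|/r_0\in[0,1]$,
which we set to zero where $r_0=0$.

Let $k\ge1$. The function $(z/|z|)^{4k}$ has integral zero over discs centred at $0$, and
its gradient is $O(k/|z|)$. Comparing the lattice sum with the integral gives
$\sum_{n\le X}r_{2k}(n)=O(k\sqrt X)$. Hence $\sum_nr_{2k}(n)n^{-1-1/\log X}=O(k)$. Taking
the logarithm of the Euler product, we get
\[
\sum_{p\le X}r_{2k}(p)/p\le\log k+O(1).
\]
For primes $p\equiv1\bmod4$, the inequality $|\cos v|\le\frac34+\frac14\cos2v$ gives
$h_k(p)\le\frac34+\frac18r_{2k}(p)$. At all other primes $h_k(p)=r_{2k}(p)=0$. As
$\sum_{p\le X,\,p\equiv1(4)}1/p=\frac12\log\log X+O(1)$, the mean value bound (d) yields
\[
\sum_{n\le X}h_k(n)\le Ck^{1/8}X(\log X)^{-5/8}.
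\]

Put $\delta=(\log X)^{-1/10}$. Suppose that $\mathcal A(n)$ is nonempty but has no element
with $|\arg z|\le\delta$. The angles $2\arg z$ then miss an arc of length $4\delta$, so the
Erd\H os--Tur\'an inequality gives $\sum_{k\le C/\delta}h_k(n)/k\ge c\delta$. The number of
such $n\le X$ is therefore at most
\[
C\delta^{-9/8}X(\log X)^{-5/8}=o\big(X/\sqrt{\log X}\big).
\]
The set $\mathcal A(n)$ is nonempty for every odd sum of two squares. Since $2n$ is a sum
of two squares exactly when $n$ is, Landau's theorem shows that $(X/2,X]$ contains at least
$cX/\sqrt{\log X}$ odd ones. So, for large $X$, at least $c'X/\sqrt{\log X}$ integers
$n\in(X/2,X]$ have an element $z\in\mathcal A(n)$ with $0\le\arg z\le\delta$.

Let $L$ be large and even, and let $X$ be a power of two with
$8L^2\le X\le\frac14L^2(\log L)^{1/5}$. For each $z$ as above, put $b+ia=z$ if $d$ is even,
and $b+ia=2z$ if $d$ is odd. Then $0\le a\le2\delta\sqrt X\le L$ and
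$b\ge2L\cos\delta>L+d-1$, and the parity conditions in \eqref{sph} hold. Distinct $n$ give
distinct elements of $\Lambda_L$, each at most $2X$. Thus each $X$ contributes at least
$c/\sqrt{\log L}$ to $\Sigma_L$, and there are at least $c\log\log L$ values of $X$.
\end{proof}

\begin{lemma}\label{decay}
Let $d\ge2$, and let $g\in E(\Lambda_L)$ satisfy $\int_0^\infty|g|\le1$. Then
\begin{enumerate}
\item[(i)] $|g(t)|+|g'(t)|\le C(1+t^{-2})e^{-t\Theta_L/8}$ if $t\ge16\Sigma_L$;
\item[(ii)] $|g(t)|+|g'(t)|\le C(L+1)^4(1+t^{-4})$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=\sum a_\lambda e^{-\lambda t}$ and $G(z)=\sum a_\lambda/(\lambda-z)$, with
$z=x+iy$. On the imaginary axis $G(z)=\int_0^\infty g(t)e^{zt}dt$, so $|G|\le1$ there. The
maximum principle, applied to $G\prod\frac{\lambda-z}{\lambda+z}$ with the product over the
poles of $G$, gives
\[
|G(z)|\le e^{xZ(z)}\quad(x\ge0),\qquad
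Z(z)=\sum_{\lambda\in\Lambda_L}\frac{2\lambda}{|\lambda-z|^2}.
\]
By residues, $g(t)=\frac1{2\pi i}\int_\Gamma G(z)e^{-zt}dz$ for either of the contours
below, oriented upwards. If $Z\le t/2$ on $\Gamma\cap\{x>0\}$, it follows that
\begin{equation}\label{cont}
|g(t)|+|g'(t)|\le\int_\Gamma(1+|z|)e^{-tx/2}|dz| .
\end{equation}
For (i), let $\Gamma=\{x=\max(\Theta_L/2,|y|)\}$. There $|\lambda-z|\ge\lambda/2$, so
$Z\le8\Sigma_L\le t/2$.

For (ii), let $\Gamma=\{x=\max(0,|y|-\Omega)\}$. Where $x>0$, we have
$|\lambda-z|^2\ge\frac12\max(\lambda,\Omega)^2$. By \eqref{count},
\[
Z\le4\int_\Omega^\infty n_L(X)X^{-2}dX\le C(L+1)\Omega^{-1/2},
\]
which is at most $t/2$ for $\Omega=4C^2(L+1)^2t^{-2}$. In both cases \eqref{cont} gives the
stated bound.
\end{proof}

\section{An application: nonparametric density estimation}\label{appl}

In \cite{dens}, the bias caused by the lack of tightness is handled by refining the frame
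as the sample grows. With Theorem \ref{exist}, one frame serves for all sample sizes.

Let $F$ be a bounded probability density on $\Sp^1$, and let $\Pi$ be a Poisson measure
with intensity $RF\,d\rho$. With the system of Theorem \ref{exist} and
$\psi_i=\psi_{t_i,x_i}$, put
\[
\widehat F=1+\sum_{t_i\ge T}c_i\Big(\frac1R\int\psi_i\,d\Pi\Big)\psi_i .
\]

\begin{proposition}
Let $F$ belong to the Sobolev space $H^r$, where $0<r\le2s$, and let $T=R^{-2/(2r+1)}$.
Then, for large $R$,
\[
\mathbb E\|\widehat F-F\|_2^2\le C\big(\|F\|_{H^r}^2+\|F\|_\infty\big)R^{-2r/(2r+1)} .
\]
\end{proposition}

\begin{proof}
Let $S_T=\sum_{t_i\ge T}c_i\langle\cdot,\psi_i\rangle\psi_i$. By tightness,
$0\le S_T\le I$. Since $\|\psi_{t,x}\|_2^2\le Ct^{-1/2}$, the Poisson isometry bounds the
variance by
\[
\frac{\|F\|_\infty}R\operatorname{tr}S_T^2\le\frac{\|F\|_\infty}R\operatorname{tr}S_T
\le\frac{C\|F\|_\infty}R\sum_{j\le\alpha/T}j^{-1/2}\le\frac{C\|F\|_\infty}{R\sqrt T}.
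\]
Again by tightness, the squared bias $\|(I-S_T)(F-1)\|_2^2$ is at most
$\sum_{t_i<T}c_i|\langle F,\psi_i\rangle|^2$. The mean of $|h|^2$ over $Q$ equally spaced
points is at most $C(\|h\|_2^2+Q^{-2}\|h'\|_2^2)$. Apply this to
$h(x)=\langle F,\psi_{\alpha/j,x}\rangle$ with $Q=Aj$, and use $(1+y)w_s(y)^2\le Cy^r$. The
squared bias is then at most
$C\|F\|_{H^r}^2\sum_{j>\alpha/T}j^{-1-r}\le C\|F\|_{H^r}^2T^r$.
\end{proof}

This is the classical minimax rate. Although $\widehat F$ uses a number of needlets of
order $T^{-2}$, its variance is bounded like that of a projection on $T^{-1/2}$
frequencies. The redundancy required by Theorem \ref{lower} increases the computation, but
not the order of the risk.

\end{document}
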